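# Classification and Optimization of Endogenous Context-Dependent Choice Models

Claude

*Autonomous unpublished manuscript*

Under the Context-MNL model of Bai et al. (2023), utilities depend on the expected maximum utility of the offered assortment, yet the whole effect of the assortment passes through one number. We determine which other models admit such a reduction. We start from any random utility model in which utility is valuation minus price, ties have probability zero, expected surplus is finite, and any number of products with given attributes can be offered. We add an endogenous reference point through a Lipschitz term that satisfies two monotonicity conditions. Suppose that, for a single size $n\ge 3(d+1)$, the assortment affects the utility and choice probability of each product only through $d$ statistics that are continuous in prices. We prove that the valuations must then follow a *matrix logit* model of order at most $d$: given a random vector $\Theta$, they are independent with distribution functions $\exp(-\langle e^{-pA}v,\Theta\rangle)$, where $A$ is a matrix common to all products. Conversely, under such a model, $d$ statistics suffice at every size. The number of statistics needed is thus either bounded or at least $\lfloor n/3\rfloor$. For fixed $A$ and a fixed context effect, and given an oracle that evaluates assortments, we also obtain a fully polynomial-time approximation scheme for capacitated assortment and price optimization over finite price menus.

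## 1. Introduction

Choice models used in revenue management typically compress an assortment into a few numbers. The multinomial logit model uses the total preference weight, the nested logit model uses one total per nest, and the latent class model uses one total per segment. Many algorithms for assortment and price optimization work by searching over these numbers.

Bai, El Housni, Rusmevichientong, and Topaloglu (2023) show that compression can survive an endogenous context effect. In their Context-MNL model, customers judge each product against the expected maximum utility of the assortment. The utilities solve a system with one equation per product, but the system reduces to a single equation, and their optimization and estimation results rest on this reduction. They close by asking whether other choice models have endogenous extensions, and whether the extensions are tractable.

One can try base models one at a time, but a failed attempt proves little. An endogenous context is defined implicitly, so a model might compress through statistics that look nothing like a total preference weight. We therefore allow arbitrary continuous statistics and find all base models for which a bounded number suffices.

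### 1.1 Main Contributions

Our results concern base models with utility equal to valuation minus price, no ties, finite expected surplus, and an unlimited supply of exchangeable products of each type (Assumption 2.1). The context effect may be nonlinear and product-specific, subject to Lipschitz and monotonicity conditions (Assumption 2.2).

**Classification:** The context-dependent model can be summarized by $d$ statistics at every size if and only if its base is a matrix logit model of order at most $d$ (Theorem 3.1). For the "only if" part, it is enough to have arbitrarily accurate summaries at one size $n\ge3(d+1)$. We assume no densities, full support, independence, or differentiability, and the statistics need not be sums. With no context effect, the theorem classifies the demand systems under Assumption 2.1 that have finitely many price aggregators.

**No Intermediate Growth:** A base model of order $k$ needs exactly $k$ statistics once $n\ge3k$, and every other base model needs at least $\lfloor n/3\rfloor$ (Corollary 3.2). Latent class, nested, and cross-nested logit models with finitely many segments or nests are in the first group. Independent probit, exponomial, and logit with a continuously distributed price coefficient are in the second. With one statistic, the only possible base is logit with an arbitrarily distributed no-purchase utility (Corollary 3.3).

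**Assortment and Price Optimization:** For every matrix logit base, we give a fully polynomial-time approximation scheme (FPTAS) that jointly chooses products and prices from finite menus under a capacity constraint (Theorem 4.1). The scheme treats $A$ and the constants in Assumption 2.2 as fixed, and it uses an oracle to evaluate assortments. It extends to price intervals, with a running time polynomial in their length. It covers loss aversion around the endogenous reference point, which Context-MNL does not.

### 1.2 Literature Review

Bai et al. (2023) treat the logit base with a linear context effect. They give an exact algorithm or an FPTAS for cardinality-constrained assortment optimization, depending on the sign of the effect, and they solve the pricing problem separately. Wang and Wang (2017) study logit with endogenous network effects, and Wang (2018) studies logit with reference prices. The additive gain–loss form that we allow follows Kőszegi and Rabin (2006).

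Aggregation has also been studied in economics. Nocke and Schutz (2018) and Anderson et al. (2020) use demand systems with a price aggregator to analyze competition. Fally (2022) characterizes the demand of a utility-maximizing consumer that depends on other prices through one aggregator. Yellott (1977) shows that, among independent and identically distributed errors, Luce's axiom forces the Gumbel distribution. Sandomirskiy et al. (2026) use de Finetti's theorem to derive random coefficients logit from a separability axiom. We allow any finite number of aggregators and correlated valuations, and we know of no earlier classification at this generality.

The closest analogue is in statistics. Under regularity conditions, only exponential families have sufficient statistics of bounded dimension (Darmois 1935, Koopman 1936, Pitman 1936). For location families, the log-density is then an exponential polynomial (Dynkin 1951, Ferguson 1962). Those proofs use the factorization of the likelihood. Choice probabilities do not factor, and Lemma 3.4 supplies the replacement. Our use of the Borsuk–Ulam theorem against continuous summaries follows DeVore et al. (1989). Our last step is the classical argument for translation-invariant spaces of functions (Anselone and Korevaar 1964).

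Without endogenous reference points, Désir et al. (2022) give approximation schemes for capacitated assortment optimization under nested logit and under mixtures with a fixed number of segments. Van de Geer and den Boer (2022) approximate optimal prices under finite mixtures. Le and Mai (2023), Pham and Mai (2026a,b), and Zhu et al. (2026) study assortment and pricing problems under cross-nested and mixed logit models. Our scheme combines standard dynamic programming with the barycentric spanners of Awerbuch and Kleinberg (2008). The additional ingredient is a stability bound that holds uniformly over the distribution of $\Theta$.

**Organization:** Section 2 defines the models and the number of statistics that they need. Section 3 proves the classification, Section 4 gives the approximation scheme, and Section 5 concludes.

## 2. Model

Let $\mathcal Z$ be a finite or infinite set of attribute vectors, which we call *types*. An *offer* is a pair $x=(z,p)$ consisting of a type and a price $p\in\mathbb R$. An *assortment* is a finite list $S=(x_1,\dots,x_n)$ of offers, each made for a different product. Two products may have the same type, and a customer may still value them differently.

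### 2.1 Base Model and Endogenous Context

Valuations are measured relative to the no-purchase option. A valuation of $-\infty$ means that the customer does not consider the product.

**Assumption 2.1 (Base Model)** *Each type has infinitely many products, and each product $i$ has a random valuation $V_i\in[-\infty,\infty)$ with $\mathbb E[\max\{V_i,0\}]<\infty$. The joint distribution of the valuations is unchanged when finitely many products of the same type are permuted. For every assortment, the maximum of $0,V_1-p_1,\dots,V_n-p_n$ is almost surely attained only once.*

Let $\psi_i(S)$ be the probability that product $i$ attains this maximum, and let $\Omega(S)$ be the expected value of the maximum. Because there are no ties, $\psi_i$ is continuous in prices. The surplus $\Omega$ is nonincreasing in prices, and it changes by at most $\delta$ when each price changes by at most $\delta$.

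To add a context effect, let $\pi(x,w)$ be the *perceived price* of offer $x$ at reference level $w$. With $\epsilon_0$ denoting a mean-zero no-purchase utility, we set

$$\mathsf{Util}_0(S)=\epsilon_0,\qquad \mathsf{Util}_i(S)=\epsilon_0+V_i-\pi(x_i,W(S)),\qquad W(S)=\mathbb E\Big[\max_{0\le i\le n}\mathsf{Util}_i(S)\Big]. \tag{1}$$

**Assumption 2.2 (Context Effect)** *There are constants $\Lambda>0$ and $\kappa\in(0,1]$ such that, for every type $z$:*

(i) *$|\pi(z,p,w)-\pi(z,p',w')|\le\Lambda(|p-p'|+|w-w'|)$;*

(ii) *for each $w$, the map $p\mapsto\pi(z,p,w)$ is strictly increasing and onto $\mathbb R$;*

(iii) *for each $p$, the map $w\mapsto\pi(z,p,w)+(1-\kappa)w$ is nondecreasing.*

Taking $\pi=p$ gives the base model. Taking $\pi=p+\alpha w$ with $\alpha>-1$ and a logit base gives Context-MNL. We may also take $\pi=p-g(\mu_z-p-w)$, where $\mu_z$ is an intrinsic value and $g$ is a nondecreasing Lipschitz gain–loss function. A kink in $g$ models loss aversion.

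Let $S[w]$ be the assortment obtained by replacing each price $p_i$ with $\pi(x_i,w)$. Equation (1) says that $W(S)$ is a root of

$$\Gamma_S(w)=w-\Omega(S[w]).$$

**Lemma 2.3 (Reference Point)** *For $w'\ge w$, we have $\Gamma_S(w')-\Gamma_S(w)\ge\kappa(w'-w)$. The root $W(S)$ exists and is unique, and $|w-W(S)|\le|\Gamma_S(w)|/\kappa$ for all $w$. If each price changes by at most $\delta$, then $W(S)$ changes by at most $\Lambda\delta/\kappa$.*

*Proof:* When $w$ increases to $w'$, no perceived price falls by more than $(1-\kappa)(w'-w)$, so $\Omega$ rises by at most this amount. This proves the first claim, and the second follows because $\Gamma_S$ is continuous. Changing each price by at most $\delta$ changes $\Gamma_S$ by at most $\Lambda\delta$, which gives the third. ■

We write $\pi_i(S)=\pi(x_i,W(S))$ for the perceived price of product $i$ and $\phi_i(S)=\psi_i(S[W(S)])$ for its choice probability. Both are continuous in prices.

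### 2.2 Context Dimension

A *$d$-dimensional summary at size $n$* is a map $\lambda$ from assortments of size $n$ to $\mathbb R^d$, continuous in prices for each list of types, together with a function $G$ such that

$$\big(\pi_i(S),\phi_i(S)\big)=G\big(x_i,\lambda(S)\big)\qquad\text{for all } S \text{ of size } n \text{ and all } i. \tag{2}$$

In other words, the assortment affects a product only through $\lambda(S)$. The function $G$ is unrestricted. Some condition on $\lambda$ is necessary, since a discontinuous map can store all prices in the digits of one number. A summary is *$\varepsilon$-accurate* if (2) is only required to hold up to an error of $\varepsilon$ in each coordinate, and only for prices in $[-1/\varepsilon,1/\varepsilon]$.

The *context dimension* $d_n$ is the smallest dimension of an exact summary at size $n$. Recording the prices and a code for the list of types shows that $d_n\le n+1$. If (2) were required only for $\phi_i$, then $d_n$ would fall by at most one, because we can append $W(S)$ to $\lambda(S)$.

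### 2.3 Matrix Logit Models

**Definition 2.4 (Matrix Logit)** *A base model is a matrix logit model if there are a $k\times k$ real matrix $A$ whose eigenvalues have positive real parts, vectors $v_z\in\mathbb R^k$, and a random vector $\Theta\in\mathbb R^k$ with the following properties. For each $z$, the function $p\mapsto\langle e^{-pA}v_z,\Theta\rangle$ is almost surely nonincreasing. For every assortment,*

$$\Pr\{V_1\le p_1,\dots,V_n\le p_n\}=\mathbb E\Big[\prod_{i=1}^n\exp\big(-\langle e^{-p_iA}v_{z_i},\Theta\rangle\big)\Big]. \tag{3}$$

*The smallest such $k$ is the order of the model. Every other base model has infinite order.*

**Example 2.5 (Models of Finite Order)** Let $E$ be a unit exponential random variable, independent of the other random variables below.

- Multinomial logit has $A=1$, $v_z=e^{\mu_z}$, and $\Theta=E$.
- Latent class logit with price sensitivities $\beta_1,\dots,\beta_k$ has $A=\mathrm{diag}(\beta_l)$. Here $\Theta$ is $E$ times the unit vector of the customer's segment.
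- Nested and cross-nested logit with dissimilarity parameters $\nu_l\in(0,1]$ have $A=\mathrm{diag}(1/\nu_l)$ and $\Theta_l=Y_lE^{1/\nu_l}$. The $Y_l$ are independent with $\mathbb E[e^{-tY_l}]=e^{-t^{\nu_l}}$. This is the known positive stable representation (Cardell 1997, Galichon 2019).
- Mixed logit with preference weights $\langle v_z,\xi\rangle e^{-p}\ge0$ has $A=I$ and $\Theta=E\xi$. The taste vector $\xi$ may take infinitely many values.
- Independent valuations with distribution function $\exp(-(2+p^2)e^{-p})$ or $\exp(-(2+\sin p)e^{-p})$ have order three. These models need a Jordan block and complex eigenvalues, respectively.

## 3. Classification

The following theorem is our main result.

**Theorem 3.1 (Classification)** *Under Assumptions 2.1 and 2.2, the following statements are equivalent for each integer $d\ge0$.*

(a) *For some $n\ge3(d+1)$, there is an $\varepsilon$-accurate $d$-dimensional summary at size $n$ for every $\varepsilon>0$.*

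(b) *The base model is a matrix logit model of order at most $d$.*

(c) *There is an exact $d$-dimensional summary at every size.*

Statement (b) does not involve $\pi$, so no choice of gain–loss function changes which base models compress. The theorem has two further consequences.

**Corollary 3.2 (Bounded or Linear)** *Under Assumptions 2.1 and 2.2, if the base model has order $k\le\infty$, then*

$$\min\{k,\lfloor n/3\rfloor\}\le d_n\le\min\{k,n+1\}\qquad\text{for all } n.$$

*Proof:* If $d_n<\lfloor n/3\rfloor$, then (a) holds with $d=d_n$, so $k\le d_n$. The upper bound follows from (c) and Section 2.2. ■

**Corollary 3.3 (One or Two Statistics)** *If the statements in Theorem 3.1 hold with $d\in\{1,2\}$, then the valuations have the joint distribution of*

$$V_i=\max_{1\le l\le d}\ \frac{\mu_{z_i,l}+\xi_l+\epsilon_{i,l}}{\beta_l}.$$

*Here $\beta_l>0$ and $\mu_{z,l}\in[-\infty,\infty)$ are constants, $\xi\in[-\infty,\infty)^d$ is a random vector, and the $\epsilon_{i,l}$ are standard Gumbel random variables, independent of each other and of $\xi$.*

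For $d=1$, this is a logit model in which the no-purchase utility has an arbitrary distribution. We prove the corollary after the theorem.

### 3.1 Hazard Functions

We use de Finetti's theorem for partially exchangeable sequences (Aldous 1985, Section 3). It concerns finitely many infinite sequences whose joint distribution is invariant under permutations within each sequence. The empirical distribution of each sequence converges almost surely. Given these limits, all the variables are independent, and each is distributed according to the limit for its sequence.

Let $F_z$ be the random limiting distribution function for type $z$. It is almost surely continuous on $\mathbb R$. Otherwise, two products of type $z$ offered at the same sufficiently low price would tie for the maximum with positive probability. Define

$$H_z(p)=-\log F_z(p),\qquad H_{(z,p)}(u)=H_z(p+u),\qquad H_S=\sum_{i=1}^nH_{x_i}.$$

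We call these random functions *hazards*. They take values in $[0,\infty]$, are continuous and nonincreasing, and tend to zero at $+\infty$. Let $\tau_S=\inf\{u:H_S(u)<\infty\}$ and $J_S=(\max\{0,\tau_S\},\infty)$. Conditional independence gives

$$\psi_i(S)=\mathbb E\int_{J_S}e^{-H_S}\,(-dH_{x_i}),\qquad \Omega(S)=\mathbb E\int_0^\infty\big(1-e^{-H_S(u)}\big)\,du. \tag{4}$$

To obtain the first formula, integrate $\prod_{j\ne i}F_{z_j}(p_j+u)$ against $dF_{z_i}(p_i+u)$ over $u>0$. The range $u\le\tau_S$ contributes nothing, because the integrand or the integrator vanishes there.

Hazards make it easy to recognize models of infinite order. In a matrix logit model, $H_z$ is almost surely a linear combination of terms $p^je^{-\beta p}$, with $\beta$ among the eigenvalues of $A$. Each of the following models violates this condition, so Corollary 3.2 gives $d_n\ge\lfloor n/3\rfloor$ for it.

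- Under independent probit, $H_z$ is positive and decays faster than every exponential.
- Under the exponomial model, $H_z$ is nonzero but vanishes on a half-line.
- Under logit with a random price coefficient $\beta$ of infinite support, $H_z$ is a multiple of $e^{-\beta p}$, so infinitely many rates occur.

### 3.2 Proof of the Classification

The proof uses three lemmas. The first turns an equality of choice probabilities, which are averages over customers, into an almost sure equality of hazards.

**Lemma 3.4 (Rigidity)** *Let $T$ and $T'$ contain the same distinct offers, possibly with different multiplicities. Suppose that, for each of these offers, a product with that offer has the same base choice probability in $T$ and $T'$. Then $H_T=H_{T'}$ on $J_T$ almost surely.*

*Proof:* Note that $J_T=J_{T'}$, and call this interval $J$. Let $m_x,m'_x\ge1$ be the multiplicities of offer $x$. On $J$, define

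$$D=\sum_x(m'_x-m_x)H_x,\qquad H^t=H_T+tD\quad\text{for } t\in[0,1],$$

and let

$$q(t)=\mathbb E\int_Je^{-H^t}(-dD).$$

By (4), $q(0)$ and $q(1)$ are the same linear combination of the choice probabilities in $T$ and in $T'$, respectively. Hence $q(0)=q(1)$.

Let $\bar H=\sum_xH_x$. We have $H^t\ge\bar H$, $|D|\le C\bar H$, and $|dD|\le C|d\bar H|$ for a constant $C$. Also, $\int_J(1+\bar H)e^{-\bar H}|d\bar H|\le2$. We may therefore differentiate under the expectation and the integral, which gives

$$q'(t)=\mathbb E\int_Je^{-H^t}D\,dD=\tfrac12\,\mathbb E\int_Je^{-H^t}\,d(D^2).$$

Because $D(+\infty)=0$, integration by parts gives, for each $b\in J$,

$$\int_b^\infty e^{-H^t}d(D^2)=-e^{-H^t(b)}D(b)^2-\int_b^\infty D^2\,d\big(e^{-H^t}\big).$$

The function $e^{-H^t}$ is nondecreasing. Letting $b$ decrease to the left endpoint of $J$, we obtain

$$q'(t)\le-\tfrac12\,\mathbb E\int_JD^2\,d\big(e^{-H^t}\big)\le0.$$

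By Rolle's theorem, $q'(t)=0$ for some $t\in(0,1)$. Thus, almost surely, $D=0$ almost everywhere on $J$ with respect to $|dH^t|$. Since $|dD|\le C|dH^t|$, it follows that $D(u)^2=-2\int_u^\infty D\,dD=0$ for all $u\in J$. ■

The second lemma finds two assortments with the same distinct offers that a summary cannot distinguish. It uses the Borsuk–Ulam theorem: a continuous map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ takes the same value at some pair of antipodal points.

**Lemma 3.5 (Linear Dependence)** *Suppose that (a) holds. Take any offers $x_l=(z_l,p_l)$ for $l=0,\dots,d$, and let $\tau=\tau_{(x_0,\dots,x_d)}$. There is a deterministic unit vector $a\in\mathbb R^{d+1}$ such that, almost surely,*

$$\sum_{l=0}^da_lH_{x_l}(u)=0\qquad\text{for all } u>\tau.$$

*Proof:* Fix a positive integer $j$.

*Step 1: A sphere of assortments.* Let $T_0$ consist of three copies of each offer $(z_l,p_l-j)$ and $n-3(d+1)$ further copies of $(z_0,p_0-j)$. Set $w=\Omega(T_0)$. By Assumption 2.2(ii), there are prices $q_l$ with $\pi(z_l,q_l,w)=p_l-j$.

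For $\theta\in\mathbb R^{d+1}$, let $S(\theta)$ contain, for each $l$, three products of type $z_l$ with prices

$$q_l+\theta_l,\qquad q_l+\theta_l,\qquad q_l-\theta_l,$$

together with $n-3(d+1)$ copies of $(z_0,q_0)$. Then $S(\theta)$ and $S(-\theta)$ contain the same distinct offers. Moreover, $S(0)[w]=T_0$, so $W(S(0))=w$. By continuity, we can choose $\eta>0$ such that, whenever $\|\theta\|=\eta$, each perceived price in $S(\theta)$ is within $1/j$ of the corresponding price in $T_0$.

*Step 2: Two indistinguishable assortments.* For each sufficiently small $\varepsilon$, take an $\varepsilon$-accurate summary $\lambda$. The Borsuk–Ulam theorem gives a $\theta$ with $\|\theta\|=\eta$ and $\lambda(S(\theta))=\lambda(S(-\theta))$. For each offer, the perceived prices in these two assortments differ by at most $2\varepsilon$, and so do the choice probabilities. Let $\varepsilon\to0$ along a sequence on which $\theta$ converges. By continuity, at the limit $\theta$, each offer has exactly the same perceived price and choice probability in $S(\theta)$ and $S(-\theta)$.

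Write the perceived price of $(z_l,q_l\pm\theta_l)$ as $p_l-j+t_l^\pm$, so that $|t_l^\pm|\le1/j$. Since $\theta\ne0$ and $\pi$ is strictly increasing in price, the vector $t^+-t^-$ is nonzero. Apply Lemma 3.4 to the two assortments at their perceived prices. After canceling common terms and shifting the argument by $j$, we have, almost surely,

$$\sum_{l=0}^d\big[H_{x_l}(u+t_l^+)-H_{x_l}(u+t_l^-)\big]=0\qquad\text{for all } u>\max\{-j,\tau+1/j\}.$$

*Step 3: Passing to the limit.* Take $b$ in this range, integrate over $u\in[b,b']$, and let $b'\to\infty$. Because hazards tend to zero, we obtain

$$\sum_{l=0}^d\int_{t_l^-}^{t_l^+}H_{x_l}(b+t)\,dt=0. \tag{5}$$

The unit vector $a^{(j)}=(t^+-t^-)/\|t^+-t^-\|$ is deterministic. Let $j\to\infty$ along a subsequence on which $a^{(j)}\to a$. On an event of probability one, each $b>\tau$ satisfies (5) for all large $j$. Divide (5) by $\|t^+-t^-\|$ and use the continuity of $H_{x_l}$ at $b$. This gives $\sum_la_lH_{x_l}(b)=0$. ■

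The third lemma removes the restriction $u>\tau$.

**Lemma 3.6 (Finite Hazards)** *If (a) holds, then for each type $z$, the hazard $H_z$ is almost surely finite on $\mathbb R$.*

*Proof:* Let $\tau=\inf\{p:H_z(p)<\infty\}$. For each $s\in\{1,\frac12,\frac13,\dots\}$, apply Lemma 3.5 to the offers $(z,0),(z,s),\dots,(z,ds)$. Drop the leading zero coefficients and divide by the first nonzero one. We obtain an operator

$$(\mathcal D_sf)(u)=f(u)+\sum_{l=1}^dc_{s,l}\,f(u+ls)$$

such that $\mathcal D_sH_z=0$ on $(\tau+ds,\infty)$ almost surely.

Consider an outcome for which all these identities hold, and suppose that $\tau>-\infty$. The function $f=\mathcal D_1H_z$ is finite on $(\tau,\infty)$ and zero on $(\tau+d,\infty)$. The operators commute, so $\mathcal D_sf=0$ on $(\tau+ds,\infty)$. This identity expresses $f(u)$ through values of $f$ at least $s$ to the right of $u$. Stepping to the left shows that $f=0$ on $(\tau+ds,\infty)$.

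Letting $s\to0$ gives $f=0$ on $(\tau,\infty)$. Hence $H_z(u)=-\sum_{l=1}^dc_{1,l}H_z(u+l)$ stays bounded as $u\downarrow\tau$. However, the continuity of $F_z$ implies that $F_z(\tau)=0$ and $H_z(u)\to\infty$ as $u\downarrow\tau$. This contradiction shows that $\tau=-\infty$. ■

**Proof of Theorem 3.1:** *(a) implies (b).* Let $\mathcal V$ be the real vector space spanned by the random functions $H_x$, where we identify functions that agree almost surely. By Lemmas 3.5 and 3.6, any $d+1$ of these functions are linearly dependent. Thus $k=\dim\mathcal V\le d$.

Choose $k$ hazards that form a basis, and collect them in a vector $\mathbf H$. For each type, there is a $v_z\in\mathbb R^k$ with $H_z=\langle v_z,\mathbf H\rangle$. A translate of a hazard is the hazard of another offer. So, for each $t$, there is a unique deterministic matrix $M(t)$ such that

$$\mathbf H(\cdot+t)=M(t)\,\mathbf H(\cdot)\qquad\text{almost surely}.$$

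Uniqueness gives $M(0)=I$ and $M(t+t')=M(t)M(t')$.

We claim that if $c_j$ are deterministic vectors and $\langle c_j,\mathbf H\rangle\to0$ pointwise almost surely, then $c_j\to0$. Otherwise, pass to a subsequence on which $\|c_j\|$ is bounded away from zero and $c_j/\|c_j\|$ converges. The limit gives a linear dependence in the basis, which is impossible.

Applying the claim to the rows of $M(t_j)-M(t)$ for $t_j\to t$ shows that $M$ is continuous. Applying it to the rows of $M(t_j)$ for $t_j\to\infty$ shows that $M(t)\to0$. A continuous one-parameter group of matrices is a matrix exponential. Therefore $M(t)=e^{-tA^\top}$ for a real matrix $A$, whose eigenvalues have positive real parts.

Set $\Theta=\mathbf H(0)$. Almost surely, $\mathbf H(t)=e^{-tA^\top}\Theta$ for all rational $t$, and hence for all $t$. It follows that $H_z(p)=\langle e^{-pA}v_z,\Theta\rangle$. This function is nonincreasing, and conditional independence gives (3).

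*(b) implies (c).* Define

$$v_i(S)=e^{-\pi_i(S)A}v_{z_i},\qquad \lambda(S)=\sum_{i=1}^nv_i(S)\in\mathbb R^k.$$

The map $\lambda$ is continuous in prices. By (4),

$$W(S)=\mathbb E\int_0^\infty\Big(1-e^{-\langle e^{-uA}\lambda(S),\Theta\rangle}\Big)du,\qquad \phi_i(S)=\mathbb E\int_0^\infty\langle Ae^{-uA}v_i(S),\Theta\rangle\,e^{-\langle e^{-uA}\lambda(S),\Theta\rangle}\,du.$$

Thus $\lambda(S)$ determines $W(S)$. Together with $x_i$, it then determines $\pi_i(S)$, $v_i(S)$, and $\phi_i(S)$. If $k<d$, we pad $\lambda$ with zeros.

Finally, (c) immediately implies (a). ■

For Context-MNL, the last two displays give $W=\log(1+\lambda)$ and $\lambda(1+\lambda)^\alpha=\sum_ie^{\mu_{z_i}-p_i}$. This is the scalar equation of Bai et al. (2023).

**Proof of Corollary 3.3:** Use the representation constructed above, and let $\mathcal C\subseteq\mathbb R^k$ be the closed convex cone generated by the vectors $e^{-pA}v_z$. These are the coordinate vectors of the hazards, so $\mathcal C$ spans $\mathbb R^k$. Each $y\in\mathcal C$ satisfies $\langle y,\mathbf H\rangle\ge0$ almost surely, so $\mathcal C$ contains no line.

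Since $k\le2$, the cone has exactly $k$ extreme rays. The maps $e^{-tA}$ carry $\mathcal C$ onto itself, and by continuity in $t$ they fix each extreme ray. In a basis along these rays, we therefore have $A=\mathrm{diag}(\beta_l)$, $v_z\ge0$, and $\Theta\ge0$. Set $\mu_{z,l}=\log v_{z,l}$ and $\xi_l=\log\Theta_l$, using $-\infty$ for any coordinates beyond $k$. Given $\xi$, the stated maximum has distribution function $\exp(-\sum_lv_{z,l}\Theta_le^{-\beta_lp})$, which agrees with (3). ■

The unlimited supply of products in Assumption 2.1 cannot be dropped. Suppose that there are only $m$ products, and that each is considered by its own fraction $1/m$ of the customers. With $\pi=p$, no statistics are needed, whatever the distribution of the valuations.

## 4. Assortment and Price Optimization

We now take a matrix logit base with a $k\times k$ matrix $A$, where $k\ge1$. There are $n$ products. Product $i$ has a type $z_i$, a cost $c_i$, a nonnegative space requirement, and a nonempty set $P_i\subset[c_i,\infty)$ of allowed prices. A feasible assortment offers a subset of the products, each at one allowed price, within a given total space. We want to maximize the expected profit

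$$\Pi(S)=\sum_{i\in S}(p_i-c_i)\,\phi_i(S).$$

The problem is NP-hard even for Context-MNL with fixed prices and no capacity constraint (Bai et al. 2023, Theorem 3.3).

The vectors $v_{z_i}$ are part of the input. We count as one *step* an arithmetic or rounding operation, an evaluation of $\pi$ or $e^{-tA}$, or an oracle call that returns $W(S)$ and $\Pi(S)$ for a given $S$. For latent class and cross-nested logit bases, $\Omega$ and $\psi_i$ have closed forms, so an oracle call amounts to finding the root of the increasing function $\Gamma_S$.

**Theorem 4.1 (FPTAS)** *Suppose that Assumptions 2.1 and 2.2 hold and that the base is a matrix logit model. Let the sets $P_i$ be finite, with $N=\sum_i|P_i|$. For each $\varepsilon\in(0,1)$, we can find a feasible assortment that earns at least a fraction $1-\varepsilon$ of the optimal profit in $C\,(N/\varepsilon)^{O(k^2)}$ steps, where $C$ depends only on $A$, $\kappa$, and $\Lambda$. If the sets $P_i$ are closed intervals of length at most $\Delta$, then the same statement holds with $N=n(1+\Delta)$.*

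The bound does not depend on the distribution of $\Theta$ or on the magnitudes of the vectors $v_z$ and the margins.

We first introduce some notation. For an assortment $T$ whose offers carry margins $r_i\ge0$, let

$$h_i=-H_{x_i}',\qquad \rho_T=\sum_ir_ih_i,\qquad R(T)=\mathbb E\int_0^\infty\rho_T(u)\,e^{-H_T(u)}\,du.$$

We let $S[w]$ keep the margins $p_i-c_i$ of $S$. By (4), $\Pi(S)=R(S[W(S)])$. Inequalities between hazards below hold almost surely and for all $u$.

The proof uses two lemmas. The first shows that small errors cause only a small *relative* loss in profit, even when purchases are rare.

**Lemma 4.2 (Stability)** *There are constants $L\ge1$ and $\ell\in(0,\frac12]$, depending only on $A$, such that the following hold for $\delta\in(0,1]$ and $\gamma=\ell\delta^k$.*

(a) *Every $T$ satisfies $H_T(u+\delta)\le(1-\gamma)H_T(u)$.*

(b) *If $T'$ is obtained from $T$ by changing each price by at most $\delta$ and lowering no margin, then $R(T')\ge(1-2L\delta)R(T)$.*

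(c) *If $|H_{T'}-H_T|\le\gamma H_T$ and $\rho_{T'}\ge(1-\gamma)\rho_T$, then $|\Omega(T')-\Omega(T)|\le\delta$ and $R(T')\ge(1-2L\delta)R(T)$.*

*Proof:* Let $\mathcal E$ be the solution space of the linear differential equation of order $k$ whose characteristic polynomial is that of $-A$. It is a $k$-dimensional, translation-invariant space of analytic functions that decay exponentially at $+\infty$. By the Cayley–Hamilton theorem, it contains all hazards and their derivatives.

For $f\in\mathcal E$, let $\|f\|=\max_{0\le j<k}|f^{(j)}(0)|$, and let $Q$ be the Taylor polynomial of $f$ of degree $k-1$ at zero. All norms on a finite-dimensional space are equivalent. Hence there are positive constants $C_1,C_2,C_3$ such that

$$\int_0^\delta|Q|=\delta\int_0^1|Q(\delta t)|\,dt\ge C_1\delta^k\|f\|,\qquad \int_0^\delta|f-Q|\le C_2\delta^{k+1}\|f\|,\qquad \int_0^\infty|f|\le C_3\|f\|.$$

It follows that $\int_0^\delta|f|\ge\ell\delta^k\int_0^\infty|f|$ for some $\ell>0$ and all small $\delta$. After decreasing $\ell$, this holds for all $\delta\le1$. Taking $f=-H_T'(u+\cdot)$ proves (a).

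Equivalence of norms also gives an $L\ge1$ with $\max_{[0,2]}|f'|\le L\int_0^1|f|$ on $\mathcal E$. Thus every nonnegative $f\in\mathcal E$ satisfies $f(u+\eta)\ge f(u)-L\eta\int_u^{u+1}f$ for $\eta\in[0,2]$. Multiply by $e^{-H_T(u)}$ and integrate over $u\ge0$. Because $e^{-H_T}$ is nondecreasing, we obtain

$$\int_0^\infty f(u+\eta)\,e^{-H_T(u)}\,du\ \ge\ (1-L\eta)\int_0^\infty f(u)\,e^{-H_T(u)}\,du. \tag{6}$$

For (b), let price $i$ change by $\delta_i$, and set $\eta_i=\delta+\delta_i\in[0,2\delta]$. Hazards are nonincreasing, so $H_{T'}(u+\delta)\le H_T(u)$. Discarding the range $[0,\delta]$ from the integral that defines $R(T')$ gives

$$R(T')\ge\sum_ir_i\,\mathbb E\int_0^\infty h_i(u+\eta_i)\,e^{-H_T(u)}\,du.$$

Applying (6) to each term proves (b).

For (c), part (a) gives

$$H_{T'}(u+\delta)\le(1+\gamma)(1-\gamma)H_T(u)\le H_T(u),\qquad H_T(u+\delta)\le(1-\gamma)H_T(u)\le H_{T'}(u).$$

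By (4), these inequalities imply that $|\Omega(T')-\Omega(T)|\le\delta$. Discarding $[0,\delta]$ again and using (6), we get

$$R(T')\ge(1-\gamma)\,\mathbb E\int_0^\infty\rho_T(u+\delta)\,e^{-H_T(u)}\,du\ge(1-\gamma)(1-L\delta)R(T).$$

Since $\gamma\le L\delta$, this proves (c). ■

The second lemma builds a list of candidates for a fixed reference level. It uses the following fact (Awerbuch and Kleinberg 2008). Every finite set of vectors contains a basis of its span in which all the vectors have coordinates in $[-1,1]$. Indeed, a basis of maximum volume has this property by Cramer's rule. We call such a basis a *spanner*.

**Lemma 4.3 (Candidate Assortments)** *Let the sets $P_i$ be finite. For each $w$ and $\gamma\in(0,\frac12]$, we can construct in $(N/\gamma)^{O(k)}$ steps a list of feasible assortments with the following property. For every feasible $S$, the list contains an $S'$ such that*

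$$|H_{S'[w]}-H_{S[w]}|\le\gamma H_{S[w]}\qquad\text{and}\qquad|\rho_{S'[w]}-\rho_{S[w]}|\le\gamma\rho_{S[w]}.$$

*Proof:* Index the $N$ product–price pairs by $j$. Let $r_j$ be the margin of pair $j$, and let $y_j=e^{-\pi(x_j,w)A}v_{z_j}$. Its hazard $\langle e^{-uA}y_j,\Theta\rangle$ and the function $h_j(u)=\langle Ae^{-uA}y_j,\Theta\rangle$ are nonnegative and linear in $y_j$.

Enumerate all index sets $B$ and $B'$ for which each of the families $(y_b)_{b\in B}$ and $(r_by_b)_{b\in B'}$ is linearly independent. There are at most $(N+1)^{2k}$ choices. For each choice, retain pair $j$ if $y_j$ is a combination of the first family and $r_jy_j$ is a combination of the second, with all coordinates in $[-1,1]$. Round these coordinates down to multiples of $\gamma/n$.

Now run a dynamic program over the products. Each product is either omitted or given one of its retained prices. The state is the vector of sums of rounded coordinates, so there are at most $O(n^2/\gamma)^{2k}$ states. For each state, keep one partial assortment that uses the least space. Add the final assortments that respect the capacity to the list.

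Given a feasible $S$, consider the run in which $B$ and $B'$ are spanners of $\{y_j:j\in S\}$ and $\{r_jy_j:j\in S\}$. All pairs in $S$ are retained. The program therefore keeps an $S'$ that has the same final state as $S$ and uses no more space. For both assortments, the total rounding error in each coordinate lies in $[0,\gamma]$. Hence

$$\sum_{j\in S'}y_j-\sum_{j\in S}y_j=\sum_{b\in B}e_by_b\qquad\text{with } |e_b|\le\gamma.$$

By linearity and nonnegativity, $|H_{S'[w]}-H_{S[w]}|\le\gamma H_{B[w]}\le\gamma H_{S[w]}$, where the last inequality uses $B\subseteq S$. The same argument with $B'$ gives the bound for $\rho$. ■

It remains to guess the reference level. We will show that some set of at most $k$ offers locates it within an interval of length $O(\log n)$.

**FPTAS for Assortment and Price Optimization**

INITIALIZATION: Set

$$\delta=\frac{\varepsilon}{2L\,\big(1+\Lambda+\Lambda(2+\Lambda)/\kappa\big)},\qquad \gamma=\ell\delta^k,\qquad t=\lceil\ell^{-1}\log n\rceil.$$

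DESCRIPTION: For each assortment $B$ of at most $k$ products at allowed prices, and each integer $j$ with $0\le j\le t/(\kappa\delta)$, construct the list in Lemma 4.3 for $w=W(B)+j\delta$.

OUTPUT: Evaluate $\Pi$ for every listed assortment and return the best one.

**Proof of Theorem 4.1:** Suppose first that the sets $P_i$ are finite. The bound on the number of steps follows from Lemma 4.3 and the choice of $\gamma$. Let $S^*$ be optimal, and write $W^*=W(S^*)$.

*Locating the reference level.* Let $B\subseteq S^*$ be a spanner of the vectors $y_j$ of $S^*$ at level $W^*$. Then $H_{S^*[W^*]}\le nH_{B[W^*]}$. Applying Lemma 4.2(a) $t$ times with step size one gives

$$H_{S^*[W^*]}(u+t)\le\tfrac1nH_{S^*[W^*]}(u)\le H_{B[W^*]}(u).$$

By (4), $\Gamma_B(W^*)=\Omega(S^*[W^*])-\Omega(B[W^*])$ lies in $[0,t]$. Lemma 2.3 then shows that $0\le W^*-W(B)\le t/\kappa$. The algorithm thus tries a level $w$ with $|w-W^*|\le\delta$.

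*Controlling the fixed point.* Let $S$ be the candidate that Lemma 4.3 provides for $S^*$ at this level. By Lemma 4.2(c) and Assumption 2.2(i),

$$|\Gamma_S(w)|\le|w-W^*|+\big|\Omega(S^*[W^*])-\Omega(S^*[w])\big|+\big|\Omega(S^*[w])-\Omega(S[w])\big|\le(2+\Lambda)\delta.$$

By Lemma 2.3, $|W(S)-w|\le(2+\Lambda)\delta/\kappa$.

*Comparing profits.* Consider the chain

$$S^*[W^*]\ \to\ S^*[w]\ \to\ S[w]\ \to\ S[W(S)].$$

The first move changes each price by at most $\Lambda\delta$, and the last changes each price by at most $\Lambda(2+\Lambda)\delta/\kappa$. Both amounts are less than one, so Lemma 4.2(b) applies to these moves. Lemma 4.2(c) applies to the middle move. The three relative losses sum to at most $\varepsilon$ by the choice of $\delta$. Therefore $\Pi(S)\ge(1-\varepsilon)\Pi(S^*)$.

*Price intervals.* Replace each interval with a grid of spacing $\delta'$ that contains its right endpoint. Round the prices of any feasible assortment up to this grid. No margin falls, and by Lemma 2.3, each perceived price changes by at most $\Lambda(1+\Lambda/\kappa)\delta'$. If $\delta'=\varepsilon/(4L\Lambda(1+\Lambda/\kappa))$, then Lemma 4.2(b) bounds the relative loss by $\varepsilon/2$. Running the algorithm on these grids with accuracy $\varepsilon/2$ completes the proof. ■

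## 5. Conclusion

Under Assumptions 2.1 and 2.2, the reduction behind Context-MNL extends exactly to matrix logit bases. These models need a bounded number of statistics, and they admit an FPTAS for capacitated assortment and price optimization over finite price menus, given an evaluation oracle. Every other base model needs a number of statistics that grows linearly with the assortment size.

The lower bound concerns the dimension of a summary. It does not rule out efficient approximation algorithms for models of infinite order. The classification also does not cover models defined only on a fixed finite catalog, such as the Markov chain model. Both settings remain to be studied, as does the efficient estimation of $A$, the vectors $v_z$, and the distribution of $\Theta$ from sales data.
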